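\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sob}{\mathcal{H}^m}
\newcommand{\Capa}{\mathcal{C}}
\newcommand{\Mix}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmom}{r_n^{\mathrm{mom}}}
\newcommand{\rbd}{r_n^{\mathrm{bd}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Distribution-Free Rates for Learning from Noisy Sampled Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Functional predictors are recorded on a grid and with measurement errors. Consistency is known for methods based on sampled curves, but rates of convergence, and rules relating the grid size $d$ to the number $n$ of curves, are usually thought to require a smooth regression function. We show that Gaussian measurement noise makes such an assumption unnecessary for the estimation error, and we compute this error. Suppose that the curves have mean square at most $R^2$ in the Sobolev space of order $m$, that the noise has variance $\sigma^2$, and that the label depends on the curve in an arbitrary way. When $d/\log n\to\infty$ and $R^2d\ge\sigma^2$, the minimax excess probability of error over the best classifier based on the measurements is equivalent to
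\[
\frac12\min\left\{1,\ \frac{(2m+1)\,m^{2m}}{2\,\pi^{2m}}\;\frac{R^2d}{\sigma^2(\log n)^{2m+1}}\right\}.
\]
For the squared loss it is twice as large. For curves of bounded norm there is a cutoff at the same critical grid size: the excess risk is polynomially small below it and as large as possible above it, even for a learner who is shown the exact curves. The cutoff occurs when the Shannon capacity of the measurement reaches $\log n$. We also find the exact polynomial exponent for the squared loss when $d=(\log n)^b$ and $b<2m+1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Spectra, speech records and many other data are curves that an instrument reads at finitely many points, each reading being slightly wrong. Functional Data Analysis \citep{ferraty} uses the regularity of the curves to predict a label from these readings. Two sizes govern the problem: the number $n$ of labelled curves and the number $d$ of points per curve.

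Several methods are known to be consistent with no assumption on the regression function, for instance nearest neighbors on a selected number of Fourier coefficients \citep{biau}. \citet{rossi} prove that any consistent multivariate method, applied to the spline derivatives of sampled curves, reaches the Bayes risk of the functional problem when first $n$ and then $d$ tends to infinity. They end by asking for a rate and for a relation between $d$ and $n$, and they expect that an answer will need smoothness of the regression function. For exact measurements this is true, since no distribution-free rate exists even for $d=1$ \citep{devroye}. However, their experiments also consider curves corrupted by independent Gaussian errors, a case that their theory does not cover.

The rates available today rest on a model for the regression function. Finite smoothness gives logarithmic rates when the coefficients of the curves decay polynomially \citep{mas,meister}, and does not give polynomial rates even under much faster decay \citep{adcock}. Polynomial rates are obtained for holomorphic maps \citep{reinhardt,hoang}. The effect of the grid is understood for Gaussian classes \citep{wang} and for the linear model \citep{hormann}. The influence of presmoothing on particular classifiers is studied by \citet{carroll}.

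In the present paper the joint law of the curve and of its label is arbitrary, apart from a bound on the Sobolev norm of the curve. As in \citet{rossi}, the excess risk is split into the information lost by the measurement, which no learner can recover, and the estimation error, which we call the regret. We determine the minimax regret. It depends on the instrument through $\kappa=R^2d/\sigma^2$, to be compared with
\begin{equation}\label{eq:critical}
\kappa_n^*=\frac{2m\,\pi^{2m}}{2m+1}\left(\frac{\log n}{m}\right)^{2m+1}.
\end{equation}
Under a second moment bound on the curves, the regret is $\min\{1,\kappa/\kappa_n^*\}$ times its trivial upper bound, with the exact constant (Theorem~\ref{th:moment}). For bounded curves it jumps from polynomially small to maximal at $\kappa=\kappa_n^*$ (Theorem~\ref{th:cutoff}). Well below this value we obtain its exact exponent (Theorem~\ref{th:exponent}). In particular, whatever the grid, the classical rate $n^{-2m/(2m+1)}$ for estimating one curve is attained, up to a factor $n^{o(1)}$, for predicting an arbitrary label.

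That Gaussian noise regularizes a distribution is not a new observation. In a fixed dimension $d$, Gaussian mixtures are estimated at a rate of order $(\log n)^{d+1}/n$ \citep{ghosal,saha,jia}. Such bounds are empty as soon as $d$ is of order $\log n/\log\log n$, far below our critical size. The closest work that we know of is by \citet{delaigle}, who show that curves corrupted by a Wiener process have a density that can be estimated at a polynomial rate, at a fixed noise level and under decay conditions on their coefficients. To our knowledge, the critical resolution \eqref{eq:critical}, the exact regret and the exponents are new. Our tools come from information theory, namely water-filling and random coding \citep{shannon49,shannon57} and soft covering \citep{wyner,han}, and from the moment method for mixtures.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:channel} treats the measurement as a channel and computes its capacity. Section~\ref{sec:approx} approximates the laws of the data by finite families, from which Section~\ref{sec:main} derives the predictors and the three theorems. All proofs are collected in Section~\ref{sec:proofs}.

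\section{Setup and notations}\label{sec:setup}

\subsection{Predictors and regret}

Let $(X,Y)$ be a random pair, with $X$ a function on $[0,1]$ and $Y\in\{-1,1\}$. The curve is only known through
\[
Z=\bigl(X(l/d)+\sigma\xi_l\bigr)_{l=1}^d,
\]
where $\sigma>0$ and the $\xi_l$ are independent standard Gaussian variables, independent of $(X,Y)$. The learning set consists of $n$ independent copies of $(Z,Y)$. A predictor is a measurable map $g:\R^d\to[-1,1]$, and its risk is $L(g)=\E\,\ell(g(Z),Y)$. We consider two losses.
\begin{enumerate}
\item \emph{Classification}: $\ell(g,y)=(1-gy)/2$. This is the probability of error when the label $1$ is announced with probability $(1+g)/2$.
\item \emph{Regression}: $\ell(g,y)=(g-y)^2$.
\end{enumerate}
Let $L^*_{d,\sigma}=\inf_gL(g)$, and let $L^*$ be the smallest risk of a function of $X$. For a predictor $\widehat g$ built on the learning set,
\begin{equation}\label{eq:split}
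\E L(\widehat g)-L^*=\bigl(\E L(\widehat g)-L^*_{d,\sigma}\bigr)+\bigl(L^*_{d,\sigma}-L^*\bigr).
\end{equation}
The first term is the \emph{regret}. With $\eta(z)=\E(Y\mid Z=z)$, the regret in regression is $\E(\widehat g(Z)-\eta(Z))^2$. The regret of $\operatorname{sign}\widehat g$ in classification is at most the square root of this quantity. The predictor $g=0$ has regret at most $\ell_0$, where $\ell_0=1/2$ in classification and $\ell_0=1$ in regression.

Regression with a response in $[-1,1]$ is included. Replacing $Y$ by a random sign with conditional mean $Y$ changes neither $\eta$ nor the regret of a given predictor.

\subsection{Assumptions on the curves}

Fix an integer $m\ge1$ and let $\Sob$ be the Sobolev space of order $m$ on $[0,1]$. As in \citet{rossi}, its norm is
\[
\|x\|_m^2=\int_0^1x^{(m)}(t)^2\,dt+\sum_{j=1}^m(B^jx)^2,
\]
where the continuous linear forms $B^j$ do not all vanish on any nonzero polynomial of degree less than $m$. This norm is equivalent to the usual one. We use one of the following two assumptions.

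\begin{assump}\label{A:mom}
$\E\|X\|_m^2\le R^2$.
\end{assump}
\begin{assump}\label{A:bd}
$\|X\|_m\le R$ almost surely.
\end{assump}

The first is a uniform version, with the boundary terms included, of Assumption (A4a) of \citet{rossi}. Nothing is assumed on the law of $Y$ given $X$. The minimax regrets
\[
\inf_{\widehat g}\ \sup_{\text{law of }(X,Y)}\ \bigl(\E L(\widehat g)-L^*_{d,\sigma}\bigr)
\]
under (A\ref{A:mom}) and (A\ref{A:bd}) are denoted by $\rmom$ and $\rbd$.

The parameters $d$, $\sigma$ and $R$ are known and may vary with $n$. We call $\kappa=R^2d/\sigma^2$ the \emph{resolution}. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $m$, on the $B^j$ and on the parameters declared fixed, but not on $n$, on $d$ or on the law of $(X,Y)$.

\section{Noisy sampling as a channel}\label{sec:channel}

\subsection{The sampled Sobolev ball}

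The image of the ball $\{\|x\|_m\le R\}$ under $x\mapsto\sigma^{-1}(x(l/d))_l$ is an ellipsoid $K\subset\R^d$ with semi-axes $a_1\ge\dots\ge a_d>0$. From now on, $Z$ is divided by $\sigma$ and written in the basis of the axes of $K$. Then
\[
Z=\theta+\xi,\qquad |\theta|_K^2:=\sum_{j=1}^d\frac{\theta_j^2}{a_j^2}\le\frac{\|X\|_m^2}{R^2},
\]
where $\theta$ is the image of $X$ and $\xi$ is standard Gaussian. Conversely, each $\theta\in\R^d$ is the image of a curve of norm $R|\theta|_K$, its interpolant of minimal norm. We may therefore work with the law of $(\theta,Y)$. The density of $\mathcal N(\theta,I_d)$ is denoted by $\varphi_\theta$.

\begin{lemma}\label{lem:axes}
There is a positive sequence $s_j\sim(\pi j)^{-m}$, depending only on the norm of $\Sob$, such that
\[
\left|\frac{a_j}{\sqrt\kappa\,s_j}-1\right|\le\frac{Cj}d,\qquad 1\le j\le d.
\]
In particular $a_j^2\le C\kappa j^{-2m}$ for $j\le d$, and $a_j^2\ge c\kappa j^{-2m}$ for $j\le cd$. For each $r>0$, the set $K$ is a disjoint union of at most $\exp(C(\kappa/r^2)^{1/(2m)})$ Borel sets of Euclidean diameter at most $\sqrt8\,r$.
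\end{lemma}

\subsection{Capacity}

Let $\nu$ be the unique solution of $\sum_j(\nu-a_j^{-2})_+=1$, and put
\begin{equation}\label{eq:water}
v_j=\max\{1,\nu a_j^2\},\qquad
\Capa=\frac12\sum_j\log v_j,\qquad
V=\sum_j\Bigl(1-\frac1{v_j}\Bigr)=\frac1\nu .
\end{equation}
This is the water-filling formula, and $\Capa$ is the capacity of the channel $\theta\mapsto\theta+\xi$ under the constraint $\E|\theta|_K^2\le1$. We will only use the definitions \eqref{eq:water}. Since $v_j\ge\nu a_j^2$, we have
\begin{equation}\label{eq:energy}
\sum_j\theta_j^2/v_j\le V|\theta|_K^2 .
\end{equation}
Let $q$ be the density of $\mathcal N(0,\operatorname{diag}(v_j))$. The next lemma explains the value of $\kappa_n^*$.

\begin{lemma}\label{lem:capacity}
\begin{enumerate}
\item[(i)] If $d/\log n\to\infty$ and $\kappa=\varrho^{2m+1}\kappa_n^*$ with $\varrho>0$ fixed, then
\[
\Capa\sim\varrho\log n,\qquad V\sim\frac{2\varrho}{2m+1}\log n .
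\]
\item[(ii)] If $\sum_j\theta_j^2/v_j\le V$ and $Z\sim\varphi_\theta$, then for all $y>0$,
\[
\Pb\bigl(\varphi_\theta(Z)>e^{\Capa+y}q(Z)\bigr)\le e^{-y^2/(3V)} .
\]
\end{enumerate}
\end{lemma}

\section{Approximation results}\label{sec:approx}

\subsection{From mixtures to predictors}

For nonnegative integrable functions, set $h^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$. For pairs $f=(f_+,f_-)$, add the two squared distances. The triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:subadd}
h^2\Bigl(\sum_if_i,\sum_i\tilde f_i\Bigr)\le\sum_ih^2(f_i,\tilde f_i).
\end{equation}
Let $\Mix(\Theta)$ be the set of densities $\int\varphi_\theta\,d\Pi(\theta)$, where $\Pi$ is a probability on $\Theta$. A \emph{$(\delta,H)$-net} of $\Mix(\Theta)$ is a set of at most $e^H$ probability densities that comes within $h$-distance $\delta$ of every element of $\Mix(\Theta)$.

To a pair $f$ we associate
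\[
\eta_f=\frac{f_+-f_-}{f_++f_-}\qquad(0/0=0).
\]
The Bayes rule of $f$ is $\eta_f$ in regression and $\operatorname{sign}\eta_f$ in classification.

\begin{lemma}\label{lem:predict}
Let $\Theta$ be the disjoint union of Borel sets $\Theta_1,\dots,\Theta_k$, and suppose that each $\Mix(\Theta_i)$ has a $(\delta,H)$-net. There is a family $\mathcal F$ of pairs of total mass at most $1$, with
\[
\log|\mathcal F|\le2k\bigl(H+\log(2nk+1)\bigr),
\]
that has the following properties.
\begin{enumerate}
\item[(i)] For every law of $(\theta,Y)$, the pair $f^\Theta_\pm(z)=\E\bigl(\varphi_\theta(z)\ind\{\theta\in\Theta,Y=\pm1\}\bigr)$ satisfies $h^2(f^\Theta,\tilde f)\le2\delta^2+2/n$ for some $\tilde f\in\mathcal F$.
\item[(ii)] If $\theta\in\Theta$ almost surely, least squares over $\{\eta_{\tilde f}:\tilde f\in\mathcal F\}$ has regression regret at most
\[
C\Bigl(\delta^2+\frac{k(H+\log(2nk+1))}n\Bigr).
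\]
\end{enumerate}
\end{lemma}

\subsection{Approximation up to the capacity}

A mixture is close to one with about $e^{\Capa}$ atoms. This is the soft covering principle of \citet{wyner} and \citet{han}. It gives nets of logarithmic size much smaller than $n$ whenever the capacity stays below a fraction $\varrho<1$ of $\log n$.

\begin{proposition}\label{prop:soft}
Fix $\varrho\in(0,1)$ and $D\ge1$. Suppose that $d/\log n\to\infty$ and $\kappa=\varrho^{2m+1}\kappa_n^*$, and let
\[
\Theta_D=\Bigl\{\theta:\ |\theta|_K^2\le D,\ \ \sum_j\theta_j^2/v_j\le V\Bigr\}.
\]
Then $K\subset\Theta_D$ and, for $n$ large, $\Mix(\Theta_D)$ has a $(\delta,H)$-net with
\[
\delta^2\le Cn^{-(1-\varrho)^2/48},\qquad H\le n^{1-(1-\varrho)/4}.
\]
\end{proposition}

\subsection{Approximation by moments}

Far below the critical resolution, it is more accurate to describe a mixture by local moments, as \citet{ghosal} do in dimension one. Here the moments are selected by a weighted degree, a standard device in the approximation of holomorphic maps \citep{cohen,li}. The remaining ones are handled by Maurey's sampling argument \citep{pisier}.

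\begin{proposition}\label{prop:moments}
Fix $p\in(0,1]$. For $\Lambda\ge1$, put
\[
w_j=2+\frac{\Lambda}{a_j^2},\qquad
W=\Lambda+\Bigl(\frac\kappa\Lambda\Bigr)^{1/(2m)}+\sum_{j=1}^dw_j^{-p}.
\]
Then $K$ is a disjoint union of at most $e^{CW}$ Borel sets $\Theta_i$ with the following property. For all $T\ge1$ and all integers $M\ge1$, $n\ge3$, each $\Mix(\Theta_i)$ has a $(\delta,H)$-net with
\begin{equation}\label{eq:net1}
\delta^2\le e^{CW}\Bigl(\frac1{n^2}+\frac1T\Bigr),\qquad H\le e^{CW}T^p\log n,
\end{equation}
and another one with
\begin{equation}\label{eq:net2}
\delta^2\le e^{CW}\Bigl(\frac1{n^2}+\frac1{TM}\Bigr),\qquad H\le e^{CW}(T^p+Md)\log n.
\end{equation}
\end{proposition}

\section{Distribution-free rates}\label{sec:main}

\subsection{Definition of the predictors}

All our upper bounds are attained in the same way:
\begin{enumerate}
\item write the measurements in the basis of the axes of $K$;
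\item build the family $\mathcal F$ of Lemma~\ref{lem:predict} from Proposition~\ref{prop:soft} or Proposition~\ref{prop:moments};
\item form the Bayes rule of each element of $\mathcal F$;
\item under (A\ref{A:mom}), set these rules to $0$ when a quadratic statistic of $Z$, defined in \eqref{eq:G}, shows that the curve is too rough to be learned;
\item return the rule with the smallest empirical risk.
\end{enumerate}

\subsection{Minimax results}

Our main result gives the exact asymptotic regret under the moment assumption.

\begin{theorem}\label{th:moment}
Suppose that $d/\log n\to\infty$ and $\kappa\ge1$. In classification and in regression,
\[
\rmom=(1+o(1))\,\ell_0\,\min\Bigl\{1,\frac{\kappa}{\kappa_n^*}\Bigr\}.
\]
The lower bound remains true for predictors that are also given the exact learning curves and the exact test curve.
\end{theorem}

For bounded curves, the linear growth in $\kappa$ is replaced by a jump.

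\begin{theorem}\label{th:cutoff}
Suppose that $d/\log n\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa\le\varrho^{2m+1}\kappa_n^*$ for a fixed $\varrho\in(0,1)$ then, for $n$ large, $\rbd\le n^{-(1-\varrho)^2/50}$ in regression and $\rbd\le n^{-(1-\varrho)^2/100}$ in classification.
\item[(ii)] If $\liminf\kappa/\kappa_n^*>1$, then $\rbd\to\ell_0$ in both cases. The lower bound remains true for predictors that are given the exact curves.
\end{enumerate}
\end{theorem}

When $R$ and $\sigma$ are fixed, the critical number of sampling points is thus
\[
d_n^*=\frac{\sigma^2}{R^2}\,\frac{2m\,\pi^{2m}}{2m+1}\Bigl(\frac{\log n}m\Bigr)^{2m+1}.
\]
The last theorem describes the subcritical range.

\begin{theorem}\label{th:exponent}
Consider the regression case.
\begin{enumerate}
\item[(i)] Let $R$ and $\sigma$ be fixed, and let $d=(\log n)^{b+o(1)}$ with $0\le b<2m+1$. Then $\rbd=n^{-e(b)+o(1)}$, where
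\[
e(b)=\begin{cases}1&\text{if }b\le1,\\[2pt]
\dfrac{2mb}{(2m+1)b-1}&\text{if }1<b<2m+1.\end{cases}
\]
\item[(ii)] If $\kappa=o(\kappa_n^*)$ then, whatever $d$, we have $\rbd\le n^{-2m/(2m+1)+o(1)}$. If $\kappa\ge1$ and $d\ge n^{1/(2m+1)}$, then $\rbd\ge c\,n^{-2m/(2m+1)}$.
\end{enumerate}
\end{theorem}

As $b$ increases to $2m+1$, the exponent $e(b)$ decreases only to $(2m+1)/(2m+2)$. By Theorem~\ref{th:cutoff}, it equals $0$ for $b>2m+1$.

\subsection{Discussion}

\citet{rossi} point out that grids are often larger than needed and recommend down-sampling. Theorem~\ref{th:cutoff} says how much of a grid can be used. Suppose that $d/\log n\to\infty$ and that the instrument is more precise than $\kappa_n^*$, or even exact. By adding noise to the readings, the learner can simulate any lower resolution on the same grid. Under (A\ref{A:bd}), the Bayes risk at resolution $0.99\,\kappa_n^*$ can then be matched for all distributions at once, up to a polynomially small error. No method can do the same for the Bayes risk at resolution $1.01\,\kappa_n^*$.

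The spline differentiation matrix of \citet{rossi} is invertible. Our predictors can therefore be written as functions of the spline derivatives, and our lower bounds apply to every method based on them, for any order of derivation and any smoothing parameter.

Smoothness of the regression function is only needed for the second term of \eqref{eq:split}, and the predictor does not have to know it. For example, take (A\ref{A:bd}) with $R$ fixed, and suppose that $x\mapsto\E(Y\mid X=x)$ is Lipschitz for the $L^2$ norm. In regression, $L^*_{d,\sigma}-L^*$ is then at most a constant times the mean squared error of a reconstruction of $X$. For smoothing splines this error is $O(\kappa^{-2m/(2m+1)}+d^{-2m})$ \citep{wahba}. Taking $\kappa=\kappa_n^*/2$ gives a total excess risk $O((\log n)^{-2m})$, which is the minimax rate of \citet{meister}.

\section{Conclusion}

With noisy measurements, the estimation error of functional learning has a distribution-free theory. A learning set of $n$ curves is enough to exploit a measurement whose capacity is below $\log n$, and not one whose capacity is above. For Sobolev curves this gives an explicit critical grid size, the exact minimax regret under a moment assumption, and exact exponents under a norm bound.

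Some questions are left open. We have assumed a regular grid and Gaussian noise of known variance. In the window where $\kappa$ is a fixed fraction of $\kappa_n^*$, we prove a polynomial rate for bounded curves but do not identify its exponent. In classification, Theorem~\ref{th:exponent} only yields upper bounds. Finally, our predictors search a very large finite family, and we do not know whether a method running in polynomial time, such as a kernel machine on spline derivatives, can reach the same resolution.

\section{Proofs}\label{sec:proofs}

\subsection{Lemma~\ref{lem:axes}}

Let $s_j$ be the singular values of the embedding of $\Sob$ into $L^2$. Let $P$ be the subspace of periodic functions with mean zero, with the norm $\|x^{(m)}\|_{L^2}$. By Fourier expansion, its embedding has singular values $(2\pi\lceil j/2\rceil)^{-m}$. The space $P\cap\bigcap_j\operatorname{Ker}B^j$ has finite codimension in $P$ and in $\Sob$, and the two norms agree on it. The min-max principle gives $s_j\sim(\pi j)^{-m}$.

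Put $\|x\|_{(d)}^2=d^{-1}\sum_lx(l/d)^2$. The numbers $a_j/\sqrt\kappa$ are the singular values of sampling, from $\Sob$ to $\R^d$ with this norm. Let $\|x\|_m=1$ and $u=\|x\|_{L^2}$. Comparing $x$ with the step function that takes the values $x(l/d)$, and using the interpolation inequality for Sobolev norms, we get
\[
\bigl|\,\|x\|_{(d)}-u\,\bigr|\le\|x'\|_{L^2}/d\le Cu^{1-1/m}/d .
\]
On the unit sphere of a subspace of codimension $j-1$ we have $u\le s_j$, hence $\|x\|_{(d)}\le s_j(1+Cj/d)$. On the unit sphere of a subspace of dimension $j$ we have $u\ge s_j$, hence $\|x\|_{(d)}\ge s_j(1-Cj/d)$. The first claim follows by min-max.

For the last claim, project $K$ on the coordinates with $a_j>r$. By comparison of volumes, a maximal $r$-separated subset of the projection has at most $\prod_{a_j>r}(3a_j/r)$ points. We have $a_j\le r(J/j)^m$ with $J=C(\kappa/r^2)^{1/(2m)}$, so the logarithm of this product is at most $(m+\log3)J$. Assign each point of $K$ to a nearest point of the separated set. The other coordinates of a point of $K$ have norm at most $r$, so each class has squared diameter at most $4r^2+4r^2$.

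\subsection{Lemma~\ref{lem:capacity}}

(i) For $x>0$, let $\Capa_x$ and $V_x$ be the two sums in \eqref{eq:water}, with $\nu$ replaced by $\nu_x=(\pi x\log n)^{2m}/\kappa$. Let $t>0$ and $j=\lceil t\log n\rceil$. By Lemma~\ref{lem:axes}, $\nu_xa_j^2$ tends to $(x/t)^{2m}$ and is bounded by $C(x/t)^{2m}$. Dominated convergence gives
\[
\frac{\Capa_x}{\log n}\to m\int_0^x\log\frac xt\,dt=mx,\qquad
\frac{V_x}{\log n}\to\int_0^x\Bigl(1-\frac{t^{2m}}{x^{2m}}\Bigr)dt=\frac{2mx}{2m+1}.
\]
By \eqref{eq:critical}, $\sum_j(\nu_x-a_j^{-2})_+=\nu_xV_x\to(mx/\varrho)^{2m+1}$. Thus $\nu_x<\nu<\nu_{x'}$ for $n$ large whenever $x<\varrho/m<x'$. Both sums are nondecreasing in $\nu$, and (i) follows.

(ii) For $u>0$, a Gaussian integration gives
\[
\log\int\varphi_\theta^{1+u}q^{-u}
=\sum_j\Bigl[\frac u2\log v_j-\frac12\log\Bigl(1+u\Bigl(1-\frac1{v_j}\Bigr)\Bigr)+\frac{u(1+u)\theta_j^2}{2(v_j+u(v_j-1))}\Bigr].
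\]
Since $-\log(1+t)\le-t+t^2/2$ for $t\ge0$, this is at most
\[
u\Capa-\frac{uV}2+\frac{u^2V}4+\frac{u(1+u)V}2=u\Capa+\frac34u^2V .
\]
Apply Markov's inequality with $u=2y/(3V)$.

\subsection{Lemma~\ref{lem:predict}}

Write $f^\Theta_y=\sum_i\omega_{y,i}f_{y,i}$ with $f_{y,i}\in\Mix(\Theta_i)$ and $\sum_{y,i}\omega_{y,i}\le1$. Round each weight down to a multiple $\tilde\omega_{y,i}$ of $1/(2nk)$, and replace $f_{y,i}$ by a nearest element $\tilde f_{y,i}$ of the net. Let $\mathcal F$ be the set of all pairs that can be obtained in this way. It has the stated size. Moreover
\[
h^2(\omega_{y,i}f_{y,i},\tilde\omega_{y,i}\tilde f_{y,i})\le2|\omega_{y,i}-\tilde\omega_{y,i}|+2\tilde\omega_{y,i}\delta^2,
\]
and \eqref{eq:subadd} gives (i).

For (ii), $f=f^\Theta$ is the density of $(Z,Y)$ and $\eta=\eta_f$. Fix $z$, and let $\psi,\tilde\psi\in[0,\pi/2]$ be the polar angles of the plane vectors $(f_+^{1/2},f_-^{1/2})$ and $(\tilde f_+^{1/2},\tilde f_-^{1/2})$. If the second vector vanishes, take $\tilde\psi=\pi/4$. Then
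\[
|\eta_f-\eta_{\tilde f}|=|\cos2\psi-\cos2\tilde\psi|\le2|\sin(\psi-\tilde\psi)|,
\]
and the squared distance between the two vectors is at least $(f_++f_-)\sin^2(\psi-\tilde\psi)$. Hence
\[
\E(\eta(Z)-\eta_{\tilde f}(Z))^2\le4h^2(f,\tilde f).
\]
Finally, least squares over a finite set $\mathcal G$ of functions with values in $[-1,1]$ has regret at most
\[
2\min_{g\in\mathcal G}\E(g(Z)-\eta(Z))^2+\frac{C(1+\log|\mathcal G|)}n
\]
\citep[Theorem~7.1]{gyorfi}. This proves (ii).

\subsection{Proposition~\ref{prop:soft}}

The inclusion follows from \eqref{eq:energy}. Put
\[
\Delta=(1-\varrho)\log n,\qquad T=\Capa+\Delta/4,\qquad M=\lceil e^{\Capa+\Delta/2}\rceil .
\]
Write $\varphi_\theta=\varphi_\theta'+\varphi_\theta''$ with $\varphi_\theta'=\varphi_\theta\ind\{\varphi_\theta\le e^Tq\}$. Let $\Pi$ be a probability on $\Theta_D$, and let $f$, $f'$, $f''$ be the integrals of $\varphi_\theta$, $\varphi'_\theta$, $\varphi''_\theta$ against $\Pi$. Let $\widehat f$, $\widehat f'$, $\widehat f''$ be the corresponding averages over $M$ independent draws from $\Pi$.

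The variance of $\widehat f'(z)$ is at most $e^Tq(z)f'(z)/M$, and $\widehat f'(z)=0$ almost surely when $f'(z)=0$. Therefore
\[
\E h^2(f',\widehat f')\le\int_{f'>0}\frac{\operatorname{Var}\widehat f'}{f'}\le\frac{e^T}M\le e^{-\Delta/4}.
\]
By Lemma~\ref{lem:capacity}, $V\le\log n$ for $n$ large, and
\[
\E h^2(f'',\widehat f'')\le2\int f''\le2e^{-\Delta^2/(48V)}\le2n^{-(1-\varrho)^2/48}.
\]
By \eqref{eq:subadd}, some choice of the $M$ atoms satisfies $h^2(f,\widehat f)\le3n^{-(1-\varrho)^2/48}$.

Apply Lemma~\ref{lem:axes} to $\sqrt DK$. It gives a set of points that comes within distance $e^{-\Delta/8}$ of each point of $\Theta_D$, and whose logarithmic size is at most $C(\kappa e^{\Delta/4})^{1/(2m)}\le e^{\Delta/8}n^{o(1)}$. Move each atom to a nearest point of this set. Since $h^2(\varphi_\theta,\varphi_{\theta'})\le\|\theta-\theta'\|^2/4$, inequality \eqref{eq:subadd} shows that $\widehat f$ moves by at most $e^{-\Delta/8}$. The resulting mixtures form the required net, because $\Capa\sim\varrho\log n$ gives
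\[
H\le Me^{\Delta/8}n^{o(1)}=n^{1-3(1-\varrho)/8+o(1)} .
\]

\subsection{Proposition~\ref{prop:moments}}

Take the partition of Lemma~\ref{lem:axes} with $r^2=\Lambda$. Two points of the same set satisfy
\[
\sum_jw_j(\theta_j-\theta_j')^2\le16\Lambda+4\Lambda .
\]
Translations preserve $h$. It is thus enough to build nets of $\Mix(\Theta)$ for
\[
\Theta=\Bigl\{\theta:\sum_jw_j\theta_j^2\le\rho^2\Bigr\},\qquad\rho^2=20\Lambda .
\]
Note that $\|\theta\|\le\rho$ on $\Theta$. For multi-indices $\alpha\in\mathbb N^d$, set $\Psi_\alpha(\theta)=3^{|\alpha|/2}\theta^\alpha/\sqrt{\alpha!}$. Then $\langle\Psi(\theta),\Psi(\theta')\rangle_{\ell^2}=e^{3\langle\theta,\theta'\rangle}$. Write $\Psi(\Pi)=\int\Psi\,d\Pi$.

\emph{Step 1: moments control the Hellinger distance.} Let $f$ and $\tilde f$ be the mixtures of two probabilities $\Pi$ and $\tilde\Pi$ on $\Theta$, and let $\bar\theta$ be the mean of $\Pi$. By Jensen's inequality,
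\[
f(z)/\varphi_0(z)\ge\exp(\langle\bar\theta,z\rangle-\rho^2/2).
\]
With $u=(f-\tilde f)/\varphi_0$, the Cauchy--Schwarz inequality gives
\[
h^2(f,\tilde f)\le\int\frac{(f-\tilde f)^2}f\le e^{\rho^2/2}\,\E\bigl(u(\xi)^2e^{-\langle\bar\theta,\xi\rangle}\bigr)\le e^{3\rho^2/2}\bigl(\E u(\xi)^4\bigr)^{1/2}.
\]
The coefficients of $u$ in the orthonormal Hermite basis are $u_\alpha=\int\theta^\alpha\,d(\Pi-\tilde\Pi)/\sqrt{\alpha!}$. Gaussian hypercontractivity \citep{nelson} states that $(\E u(\xi)^4)^{1/2}\le\sum_\alpha3^{|\alpha|}u_\alpha^2$. Hence
\begin{equation}\label{eq:hyper}
h^2(f,\tilde f)\le e^{3\rho^2/2}\|\Psi(\Pi)-\Psi(\tilde\Pi)\|^2 .
\end{equation}
Suppose that the set of all $\Psi(\Pi)$ is covered by $e^H$ balls of radius $\varepsilon$. Choosing one $\Pi$ for each ball that meets this set, we obtain from \eqref{eq:hyper} a net with $\delta^2=4e^{3\rho^2/2}\varepsilon^2$. It remains to find such coverings.

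\emph{Step 2: few moments matter.} Let $A=\{\alpha:w^\alpha\le T\}$, where $w^\alpha=\prod_jw_j^{\alpha_j}$. Since $w_j\ge2$,
\[
|A|\le\sum_\alpha\Bigl(\frac T{w^\alpha}\Bigr)^p=T^p\prod_j(1-w_j^{-p})^{-1}\le T^pe^{CW}.
\]
For $\theta\in\Theta$,
\begin{equation}\label{eq:tail}
\sum_{\alpha\notin A}\Psi_\alpha(\theta)^2\le\frac1T\sum_\alpha w^\alpha\Psi_\alpha(\theta)^2=\frac1T\exp\Bigl(3\sum_jw_j\theta_j^2\Bigr)\le\frac{e^{3\rho^2}}T .
\end{equation}
The coordinates of $\Psi(\Pi)$ in $A$ lie in a ball of radius $e^{3\rho^2/2}$. This ball is covered at precision $1/n$ by $(1+2ne^{3\rho^2/2})^{|A|}$ points. Approximating the other coordinates by $0$ and using \eqref{eq:tail}, we get \eqref{eq:net1}.

\emph{Step 3: sampling the other moments.} By \eqref{eq:tail}, the average of $\Psi$ over $M$ independent draws from $\Pi$ approximates $\Psi(\Pi)$ outside $A$ with mean squared error at most $e^{3\rho^2}/(TM)$. Some choice of the $M$ points does at least as well. On the Euclidean ball of radius $\rho$ we have
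\[
\|\Psi'(\theta)v\|^2=(3\|v\|^2+9\langle\theta,v\rangle^2)e^{3\|\theta\|^2}\le3e^{6\rho^2}\|v\|^2 .
\]
We can thus move the $M$ points to a fixed subset of this ball of size $(1+2\rho n)^d$, at a cost of at most $\sqrt3e^{3\rho^2}/n$. Using these averages outside $A$, and the points of Step~2 in $A$, we get \eqref{eq:net2}.

\subsection{Theorems~\ref{th:moment} and~\ref{th:cutoff}: upper bounds}

For Theorem~\ref{th:cutoff}(i), increase $R$ so that $\kappa=\varrho^{2m+1}\kappa_n^*$. Apply Lemma~\ref{lem:predict}(ii) with $k=1$ to the net of Proposition~\ref{prop:soft}. The regression regret is at most $Cn^{-(1-\varrho)^2/48}$. Taking signs gives the bound in classification.

We turn to Theorem~\ref{th:moment}. The bound $\rmom\le\ell_0$ is trivial. Fix $\varrho\in(0,1)$ and $\varepsilon\in(0,1/4)$. In this proof $K$, $a_j$, $v_j$ and $V$ refer to the radius for which the resolution is $\varrho^{2m+1}\kappa_n^*$. Assumption (A\ref{A:mom}) then gives
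\begin{equation}\label{eq:mu}
\E|\theta|_K^2\le\mu:=\frac{\kappa}{\varrho^{2m+1}\kappa_n^*}.
\end{equation}
By Lemmas~\ref{lem:axes} and~\ref{lem:capacity}, $V$ is of order $\log n$ and $a_N^2\le C(\log n)^{2m+1}N^{-2m}$. So there is $N=\lceil C\log n\rceil\le d$ such that $a_N^2\le\varepsilon^2V$ for $n$ large. Define
\begin{equation}\label{eq:G}
S(z)=\sum_{j\le N}\frac{z_j^2-1}{v_j},\qquad G=\{z:S(z)\le(1-2\varepsilon)V\},
\end{equation}
and $\bar S(\theta)=\sum_{j\le N}\theta_j^2/v_j$. We have
\[
S(\theta+\xi)-\bar S(\theta)=\sum_{j\le N}\frac{\xi_j^2-1}{v_j}+2\sum_{j\le N}\frac{\theta_j\xi_j}{v_j}.
\]
The first sum has $O(\log n)$ terms, with weights at most $1$. When $|\theta|_K^2\le1/\varepsilon$, the second term is Gaussian with variance at most $4V/\varepsilon$, by \eqref{eq:energy}. Bernstein's inequality yields
\begin{equation}\label{eq:conc}
\Pb\bigl(|S(\theta+\xi)-\bar S(\theta)|\ge\varepsilon V\bigr)\le Cn^{-c}\qquad\text{when }|\theta|_K^2\le1/\varepsilon .
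\end{equation}

Let $\Theta=\Theta_{1/\varepsilon}$, as in Proposition~\ref{prop:soft}. If $|\theta|_K^2\le1/\varepsilon$, then
\[
\sum_{j>N}\theta_j^2/v_j\le a_N^2|\theta|_K^2\le\varepsilon V .
\]
If in addition $\theta\notin\Theta$, it follows that $\bar S(\theta)>(1-\varepsilon)V$. On the other hand, $|\theta|_K^2\le1-3\varepsilon$ implies $\bar S(\theta)\le(1-3\varepsilon)V$. By \eqref{eq:mu}, \eqref{eq:conc} and Markov's inequality,
\begin{equation}\label{eq:two}
\Pb(Z\in G,\ \theta\notin\Theta)\le\varepsilon\mu+Cn^{-c},\qquad
\Pb(Z\notin G)\le\frac\mu{1-3\varepsilon}+Cn^{-c}.
\end{equation}

Let $\mathcal F$ be the family given by Lemma~\ref{lem:predict} and Proposition~\ref{prop:soft}, so that $\log|\mathcal F|\le Cn^{1-c}$. Let $f$ be the density of $(Z,Y)$. By Lemma~\ref{lem:predict}(i), some $\tilde f\in\mathcal F$ satisfies $\|f^\Theta-\tilde f\|_1\le2h(f^\Theta,\tilde f)\le Cn^{-c}$. With \eqref{eq:two},
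\[
\sum_y\int_G|f_y-\tilde f_y|\le\varepsilon\mu+Cn^{-c}.
\]
Let $g$ be the Bayes rule of $\tilde f$ on $G$, and $0$ outside $G$. On $G$ it is pointwise optimal for $\tilde f$, and the loss takes values in $[0,4]$. The contribution of $G$ to $L(g)-L^*_{d,\sigma}$ is therefore at most four times the last display. The contribution of the complement is at most $\ell_0\Pb(Z\notin G)$.

By Hoeffding's inequality, minimizing the empirical risk over the $|\mathcal F|$ rules of this form adds at most $C\sqrt{\log(2|\mathcal F|)/n}\le Cn^{-c}$. Thus
\[
\rmom\le\Bigl(\frac{\ell_0}{1-3\varepsilon}+4\varepsilon\Bigr)\mu+Cn^{-c}.
\]
Since $\kappa\ge1$, we have $n^{-c}=o(\mu)$. Let $n\to\infty$, and then $\varepsilon\to0$ and $\varrho\to1$.

\subsection{Theorems~\ref{th:moment} and~\ref{th:cutoff}: lower bounds}

Fix $\varrho>1$. Now $K$, $a_j$, $v_j$, $\Capa$, $V$ and $q$ refer to the radius for which the resolution is $\varrho^{2m+1}\kappa_n^*$. Put
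\[
\mu=\min\Bigl\{1,\frac\kappa{\varrho^{2m+2}\kappa_n^*}\Bigr\},\qquad
M=\lceil n^{(2+\varrho)/3}\rceil,\qquad T=\frac{1+2\varrho}3\log n .
\]

\emph{A random problem.} Draw independent vectors $\theta^1,\dots,\theta^M$ from $\mathcal N(0,\operatorname{diag}(v_j-1))$ and independent fair signs $y^1,\dots,y^M$. Let $\bar\theta^i=\theta^i$ if $|\theta^i|_K^2\le\varrho$, and $\bar\theta^i=0$ otherwise. Define a law of $(\theta,Y)$ as follows. With probability $\mu$, it is $(\bar\theta^I,y^I)$ for a uniform index $I$. With probability $1-\mu$, it is $(0,1)$. Let $X$ be the interpolant of minimal norm of $\theta$.

By the choice of $\mu$, every realization of this law satisfies (A\ref{A:mom}). It satisfies (A\ref{A:bd}) when $\mu=1$. All probabilities below include the draw of the $\theta^i$ and the $y^i$.

\emph{The Bayes risk is small.} By \eqref{eq:water}, $|\theta^i|_K^2$ has mean $\sum_j(v_j-1)/a_j^2=1$. Each term of this sum is at most $\nu$, so the variance is at most $2\nu=2/V$, which tends to $0$. Hence $\bar\theta^I=\theta^I$ with probability $1-o(1)$.

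The vector $Z'=\theta^I+\xi$ has density $q$, and
\[
\log\frac{\varphi_{\theta^I}(Z')}{q(Z')}=\Capa+\frac12\sum_j\Bigl(\frac{Z_j'^2}{v_j}-\xi_j^2\Bigr)
\]
has mean $\Capa$ and variance $V$. By Lemma~\ref{lem:capacity}(i), it exceeds $T$ with probability $1-o(1)$. For $i\ne I$, the vector $\theta^i$ is independent of $Z'$, so that
\[
\Pb\bigl(\varphi_{\theta^i}(Z')>e^Tq(Z')\bigr)\le e^{-T},
\]
and $Me^{-T}\to0$. Finally, $v_1=\nu a_1^2$ is of order $(\log n)^{2m}$, so $|Z_1'|>\sqrt{\log n}$ with probability $1-o(1)$.

Consider the following rule. If $|Z_1|>\sqrt{\log n}$ and exactly one index $i$ satisfies $\varphi_{\theta^i}(Z)>e^Tq(Z)$, it announces $y^i$. Otherwise it announces $1$. It errs with probability $o(1)$ on the component of mass $\mu$, and with probability at most $2n^{-1/2}$ on the other component. Since $\kappa\ge1$, we have $n^{-1/2}=o(\mu)$. The average of $L^*_{d,\sigma}$ is therefore $o(\mu)$.

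\emph{No learner does well.} With probability at least $\mu(1-n/M)$, the test pair comes from an index $I$ that does not occur in the learning set. On this event, $y^I$ is a fair sign independent of the learning labels, of all the curves and of all the measurements. The conditional expected loss of any prediction is then at least $\ell_0$.

Since $n/M\to0$, the average regret is at least $(1-o(1))\ell_0\mu$. For each learner, some realization of the law has at least this regret. Letting $\varrho\to1$ completes the proof of Theorem~\ref{th:moment}. For Theorem~\ref{th:cutoff}(ii), choose $\varrho$ with $\varrho^{2m+2}<\liminf\kappa/\kappa_n^*$, so that $\mu=1$ for $n$ large.

\subsection{Theorem~\ref{th:exponent}: upper bounds}

Suppose that $p$ and $\Lambda$ are such that $W=o(\log n)$. Use Lemma~\ref{lem:predict}(ii) with \eqref{eq:net1} and $T=n^{1/(1+p)}$, or with \eqref{eq:net2}, $T=n^{1/(1+2p)}$ and $M=\lceil T^p\rceil$. This gives
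\begin{equation}\label{eq:rates}
\rbd\le n^{o(1)}\min\bigl\{n^{-1/(1+p)},\ d\,n^{-(1+p)/(1+2p)}\bigr\}.
\end{equation}
Put $J=(\kappa/\Lambda)^{1/(2m)}$. By Lemma~\ref{lem:axes}, $w_j^{-p}\le\min\{1,C(J/j)^{2mp}\}$. Therefore
\[
\sum_{j\le d}w_j^{-p}\le\begin{cases}CJ&\text{if }2mp>1,\\ CJ^{2mp}d^{1-2mp}&\text{if }2mp<1.\end{cases}
\]

For (ii), take $\Lambda=\max\{1,(\kappa/(\log n)^{2m-1})^{1/2}\}$. Both $\Lambda$ and $J$ are $o(\log n)$, so \eqref{eq:rates} holds for every $p\in(1/(2m),1]$. Let $p$ decrease to $1/(2m)$.

For (i), $\kappa$ is proportional to $d$. Let
\[
p^*=\frac{(b-1)_+}{1+(2m-1)b},
\]
which is less than $1/(2m)$ because $b<2m+1$. Take $p\in(p^*,1/(2m))$ and $\Lambda=(\log n)^{1-\varepsilon}$. Then
\[
J=(\log n)^{(b-1+\varepsilon)/(2m)+o(1)},\qquad
J^{2mp}d^{1-2mp}=(\log n)^{b-p(1+(2m-1)b-\varepsilon)+o(1)} .
\]
For $\varepsilon>0$ small, both exponents are less than $1$, so \eqref{eq:rates} applies. Let $p$ decrease to $p^*$, and note that $d=n^{o(1)}$ and $(1+p^*)/(1+2p^*)=e(b)$.

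\subsection{Theorem~\ref{th:exponent}: lower bounds}

We use Fano's method in the following form \citep[see][Chapter~2]{tsybakov}. Let $M\ge64$, and let $\Omega\subset\{-1,1\}^M$ have at least $2^{M-1}$ elements. For $\omega\in\Omega$, let $P_\omega$ be a law of $(Z,Y)$ allowed by (A\ref{A:bd}), with regression function $\eta_\omega$. Suppose that there are a law $P_0$, a probability $Q$ on $\R^d$ and $\gamma>0$ such that:
\begin{enumerate}
\item the law of $Z$ under each $P_\omega$ is at least $Q/2$;
\item $\|\eta_\omega-\eta_{\omega'}\|_{L^2(Q)}^2\ge\gamma\,|\{i:\omega_i\ne\omega_i'\}|$;
\item $n\,\mathrm{KL}(P_\omega,P_0)\le M/32$.
\end{enumerate}
Then
\begin{equation}\label{eq:fano}
\rbd\ge\gamma M/64 .
\end{equation}
Indeed, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. So $\Omega$ contains $e^{M/8}/2$ points at mutual distance at least $M/4$. By Fano's inequality, every test between them errs with average probability at least $1/2$. When the minimum distance test errs, $\|\widehat g-\eta_\omega\|_{L^2(Q)}^2\ge\gamma M/16$. This gives \eqref{eq:fano}.

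\emph{Part (i), $b\le1$.} Take $X=0$ and $\E Y=\pm1/(4\sqrt n)$. The usual two-point argument gives $\rbd\ge c/n$.

\emph{Part (i), $b>1$.} Let $N=\lfloor cd\rfloor$ and $a^2=a_N^2/N$. By Lemma~\ref{lem:axes}, $a^2$ is of order $d^{-2m}$. Let $\theta=(a\chi_1,\dots,a\chi_N,0,\dots,0)$ with independent fair signs $\chi_j$, so that $\theta\in K$. Let $Q$ be the law of $Z$. Fix $t>1/((2m+1)b-1)$, and put
\[
k=\Bigl\lceil\frac{t\log n}{\log\log n}\Bigr\rceil,\qquad M=\binom Nk=n^{t(b-1)+o(1)} .
\]
For signs $\omega=(\omega_S)$ indexed by the subsets $S$ of $\{1,\dots,N\}$ of size $k$, set
\[
F_\omega(\chi)=\frac1{2\sqrt{MN}}\sum_S\omega_S\prod_{j\in S}\chi_j .
\]
For uniform $\omega$, Hoeffding's inequality and a union bound give
\[
\Pb\bigl(\max_\chi|F_\omega(\chi)|>1\bigr)\le2^{N+1}e^{-2N}\le1/2 .
\]
Let $\Omega$ be the set of $\omega$ with $\max_\chi|F_\omega|\le1$, and define $P_\omega$ by $\E(Y\mid\theta)=F_\omega(\chi)$.

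Given $Z$, the $\chi_j$ are independent with means $\tanh(aZ_j)$. Thus $\eta_\omega$ is obtained from $F_\omega$ by replacing $\chi_j$ by $\tanh(aZ_j)$. These variables are independent and centered, and their variance $\tau$ is of order $a^2$. The products over distinct sets $S$ are therefore orthogonal, with squared norm
\[
\tau^k=n^{-2mbt+o(1)} .
\]
Condition 2 holds with $\gamma=\tau^k/(MN)$. Let $P_0$ be the law under which $Z\sim Q$ and $Y$ is an independent fair sign. Bounding the Kullback divergence by the $\chi^2$ divergence, we get
\[
\frac nM\,\mathrm{KL}(P_\omega,P_0)\le\frac nM\,\E\eta_\omega(Z)^2=\frac{n\tau^k}{4MN}=n^{1-t((2m+1)b-1)+o(1)}\to0 .
\]
By \eqref{eq:fano}, $\rbd\ge\tau^k/(64N)=n^{-2mbt+o(1)}$. Let $t$ decrease to $1/((2m+1)b-1)$.

\emph{Part (ii).} Let $M=\lfloor c_0n^{1/(2m+1)}\rfloor$ and, for $\omega\in\{-1,1\}^M$,
\[
\theta_\omega=\frac1{4\sqrt n}(\omega_1,\dots,\omega_M,0,\dots,0).
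\]
If $c_0$ is small enough, Lemma~\ref{lem:axes} gives $\|\theta_\omega\|^2=M/(16n)\le a_M^2$, so that $\pm\theta_\omega\in K$. Let $Y$ be a fair sign and $\theta=Y\theta_\omega$. Then $\eta_\omega(z)=\tanh\langle\theta_\omega,z\rangle$.

Let $P_0$ correspond to $\theta=0$, and let $Q=\mathcal N(0,I_d)$. We have $n\,\mathrm{KL}(P_\omega,P_0)=n\|\theta_\omega\|^2/2=M/32$. The density of $Z$ is at least $e^{-\|\theta_\omega\|^2/2}\varphi_0$, which exceeds $\varphi_0/2$ for $n$ large.

Gaussian integration by parts gives $\E(\xi\,\eta_\omega(\xi))=\beta\theta_\omega$, where $\beta=\E\cosh^{-2}(\|\theta_\omega\|\xi_1)$ does not depend on $\omega$ and tends to $1$. By Bessel's inequality,
\[
\|\eta_\omega-\eta_{\omega'}\|_{L^2(Q)}^2\ge\beta^2\|\theta_\omega-\theta_{\omega'}\|^2 .
\]
So condition 2 holds with $\gamma=1/(8n)$ for $n$ large, and \eqref{eq:fano} gives $\rbd\ge cM/n\ge cn^{-2m/(2m+1)}$.

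\end{document}
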